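\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\mst}{mst}
\newcommand{\td}{\tilde d}
\newcommand{\tB}{\tilde B}
\newcommand{\step}[2]{\par\medskip\noindent\underline{\textit{#1}}: #2\par\smallskip}

\title{On the limits of edge inequalities for the minimum $K$-cut problem
with representative variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ales, Knippel and Pauchet formulate $K$-partitioning with edge variables and
representative variables, each cluster being represented by its lowest vertex.
We study the linear relaxation of this formulation for the minimum $K$-cut
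objective with nonnegative weights. We prove that adding all the inequalities
on the edge variables that hold for partitions into at most $K$ clusters raises
the bound by at most an absolute constant factor, on every instance and for
every numbering of the vertices. This covers the 2-chorded cycle, 2-partition
and general clique inequalities, but not inequalities that contain
representative variables. For each fixed $K\ge2$ we construct series-parallel
graphs on $n$ vertices where, for every numbering, some weights leave an
integrality gap of order $\log n$ after all these inequalities are added. No
larger order is possible. Together with the recently announced strong thin tree
theorem, our first result also gives a numbering, computed from the weights,
for which the gap is bounded by a constant with no added inequality.
\end{abstract}

\section{Introduction}

In the $K$-partitioning problem, the $n$ vertices of a weighted graph must be
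divided into exactly $K$ clusters, at the cost of the edges that lie inside the
clusters. Ales, Knippel and Pauchet~\cite{AKP} control the number of clusters
by numbering the vertices and counting those that are lowest in their cluster.
Their formulation was developed further in~\cite{AK} and has recently been used
for the $p$-regions problem~\cite{FHM}.

Five families of inequalities are added to the formulation in~\cite{AKP}.
Three of them, the 2-chorded cycle and 2-partition inequalities~\cite{GW} and
the general clique inequalities~\cite{CR}, contain only edge variables. They
are valid for the polytope of partitions into at most $K$ clusters, which has
many other facets. The authors observe large gains from such inequalities on
random positive costs. On random negative costs, where the problem is minimum
$K$-cut, their separation routines find none that is violated. We ask how far
the relaxation could be improved for minimum $K$-cut if every facet of that
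polytope were available.

The answer is a constant factor, whatever the instance. This is a comparison of
relaxations in the sense of Goemans~\cite{Goe}. It does not follow from the
usual comparison of metrics with cuts, which loses a factor of order $\log n$
on expanders~\cite{LLR}. Nor does it hold because the relaxation is already
nearly exact: we show that its worst integrality gap has order $\log n$, even
when the numbering is adapted to the graph that carries the weights. On the
other hand, the same comparison shows that a numbering adapted to the weights
can remove this logarithm. This last result uses the strong thin tree theorem,
for which we rely on a recent preprint~\cite{OAI}. The other results do not
depend on it. We know of no earlier bound of these kinds for the formulation.

Our results concern this formulation and give no new approximation ratio. The
spanning tree relaxation of Naor and Rabani~\cite{NR} already has gap at most
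two; see~\cite{CQX}. Our constants are large, and we have not tried to reduce
them.

The proofs start from the observation that the representative constraints
measure the cost of the greedy online Steiner tree algorithm. Its logarithmic
ratio, and the use of recursive diamond graphs against online algorithms, are
due to Imase and Waxman~\cite{IW}. Our main technical result is that a constant
fraction of the greedy cost is always preserved by some contraction into
$\ell_1$. Its proof uses the principle of Jones~\cite{Jon} that a curve of
finite length is nearly straight at most places and scales; see~\cite{DS} for
metric spaces. We prove the version that we need.

Section~\ref{sec:form} recalls the formulation. Section~\ref{sec:l1} proves the
result on contractions, and Section~\ref{sec:edge} applies it to edge
inequalities. Section~\ref{sec:fixed} gives the logarithmic lower and upper
bounds on the gap. Section~\ref{sec:best} treats numberings that depend on the
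weights.

\section{The formulation and its relaxations}\label{sec:form}

Let $V=\{1,\dots,n\}$, let $E$ be the set of pairs of vertices, and let
$2\le K\le n$. The variable $x_{ij}$ indicates that $i$ and $j$ share a
cluster, and $y_j$ (written $x_j$ in~\cite{AKP}) indicates that $j$ is the
lowest vertex of its cluster. The linear relaxation of~\cite{AKP} consists of
the points $(x,y)\in[0,1]^E\times[0,1]^V$ such that
\begin{align}
x_{ik}+x_{jk}-x_{ij}&\le1 &&\text{for distinct }i,j,k,\label{tri}\\
y_j+x_{ij}&\le1 &&\text{for }i<j,\label{up}\\
y_j+\textstyle\sum_{i<j}x_{ij}&\ge1 &&\text{for }j\in V,\label{low}\\
\textstyle\sum_j y_j&=K.\label{card}
\end{align}
By~\eqref{tri}, $d_{ij}=1-x_{ij}$ is a semimetric on $V$. Given weights
$c\in\mathbb R_+^E$, we minimize the cut weight $c\cdot d$. This is the
objective of~\cite{AKP} for the costs $-c$, plus the constant $c(E)$. All our
ratios refer to the cut weight.

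Let $P^{\le}_{n,K}$ be the convex hull of the edge vectors of the partitions
into at most $K$ clusters. We compare three values $z\le z^+\le z^*$:
\begin{itemize}
\item $z$ is the optimum of the linear relaxation;
\item $z^+$ is its optimum under the further constraint $x\in P^{\le}_{n,K}$;
\item $z^*$ is the weight of a minimum $K$-cut.
\end{itemize}
The first two depend on the numbering of the vertices.

For a semimetric $d$ and $j\ge2$, put $m_j(d)=\min_{i<j}d_{ij}$. Every feasible
point has $y_1=1$ and $y_j\le m_j(d)$, and therefore
\begin{equation}\label{greedy}
\sum_{j\ge2}m_j(d)\ge K-1.
\end{equation}

\begin{lemma}\label{lem:feas}
If $x\in P^{\le}_{n,K}$ and $d=1-x$ satisfies~\eqref{greedy}, then $(x,y)$ is
feasible for some $y$.
\end{lemma}

\begin{proof}
Write $x$ as an average of partitions into at most $K$ clusters, and let $y^0$
be the same average of their representative vectors. Let
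$y^1=(1,m_2(d),\dots,m_n(d))$. Then $y^0\le y^1$, and both vectors
satisfy~\eqref{up} and~\eqref{low}. The sum of $y^0$ is at most $K$ and that of
$y^1$ is at least $K$, so a point between them satisfies~\eqref{card}.
\end{proof}

An \emph{$\ell_1$-semimetric} on $V$ is one of the form $\|F(i)-F(j)\|_1$.
Equivalently, it is a nonnegative combination of the cut semimetrics
$\delta_S$, $S\subset V$~\cite{DL}. If $x\in P^{\le}_{n,K}$, then $1-x$ is an
$\ell_1$-semimetric, since for a partition it is half the sum of the cut
semimetrics of the clusters.

\section{Contractions into $\ell_1$}\label{sec:l1}

In this section $X$ is a finite-dimensional normed space, $d$ is its distance
and $B(u,r)$ is a closed ball. Curves have finite length and may intersect
themselves. We fix $\Theta=2^{20}$ and call its integer powers \emph{scales}.
The letter $C$ denotes absolute constants, which may change from line to line.
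In particular they do not depend on $X$.

A \emph{demand} $(u,r,\nu)$ consists of a point $u\in X$, a scale $r$ called
its radius, and a finitely supported probability distribution $\nu$ on
$\{v:d(u,v)\ge r\}$. A \emph{system} is a finite family of demands
$(u_i,r_i,\nu_i)$ such that $d(u_i,u_j)\ge2r_i$ whenever $i\ne j$ and
$r_i=r_j$. The \emph{mass} of a set of demands is the sum of their radii. The
\emph{value} of a system is
\[
\Phi=\sup_F\ \sum_i\mathbb E_{v\sim\nu_i}\|F(u_i)-F(v)\|_1,
\]
where $F$ ranges over the 1-Lipschitz maps from $X$ to finite-dimensional
$\ell_1$ spaces.

\begin{theorem}\label{th:l1}
Every system of mass $Y$ and value $\Phi$ satisfies $Y\le C\Phi$.
\end{theorem}

The demands of a single scale are easy to separate, because the open balls of
radius $r_i$ around them are disjoint. The difficulty is to treat all scales
with one Lipschitz constant. Where many scales overlap, we shall cover the
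demands by curves of small total length. Along such a curve, two functions
separate each demand from its nearby targets. Demands with distant targets are
grouped into a second system, and comparing the two systems bounds the best
constant in terms of its own square root. Table~\ref{tab} lists the four lemmas
used.

\begin{table}[ht]
\centering
\begin{tabular}{cl}\toprule
Lemma & Content\\\midrule
\ref{lem:osc} & A curve carries a Lipschitz function that varies at every scale.\\
\ref{lem:flat} & Where its graph is flat, this function separates points.\\
\ref{lem:carl} & The places and scales that are not flat have small total size.\\
\ref{lem:share} & Sets with little overlap along curves can share the metric.\\
\bottomrule
\end{tabular}
\caption{The lemmas behind Theorem~\ref{th:l1}.}\label{tab}
\end{table}

In the first three lemmas, $\Gamma\subset X$ is the image of a closed curve of
length $\ell$, and $D=\diam\Gamma$.

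\begin{lemma}\label{lem:osc}
There is a 1-Lipschitz function $f:\Gamma\to\mathbb R$ such that, for all
$u\in\Gamma$ and $0<r\le D$, some $w\in\Gamma\cap B(u,r)$ satisfies
$|f(u)-f(w)|\ge10^{-7}r$.
\end{lemma}

\begin{proof}
Assume $D>0$, and take all balls in $\Gamma$. Start with $f_0=0$. For $k\ge1$,
let $s_k=D/1000^k$ and let $N_k\subset\Gamma$ be a maximal set with pairwise
distances greater than $100s_k$. For each $p\in N_k$ such that
$|f_{k-1}-f_{k-1}(p)|\le s_k$ on $B(p,40s_k)$, define on this ball
\[
f_k=\max\{f_{k-1},\ f_{k-1}(p)+2s_k-d(p,\cdot)\}.
\]
Elsewhere let $f_k=f_{k-1}$. Values increase by at most $3s_k$, and only at
distance less than $3s_k$ from such a point $p$. By connectedness, some point
lies at distance exactly $3s_k$ from $p$. Hence $f_k$ has oscillation at least
$s_k$ on $B(p,40s_k)$ for every $p\in N_k$, whether or not this ball was
modified. The limit $f_\infty$ still has oscillation at least $s_k/2$ there.

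Fix $x,x'\in\Gamma$. As long as $37s_k\ge d(x,x')$, a change at either point
means that the displayed formula applies to both, with the same $p$. So
$|f_k(x)-f_k(x')|\le d(x,x')$ for these $k$. The remaining steps add less than
$d(x,x')$ in total. Thus $f=f_\infty/2$ is 1-Lipschitz.

Finally, let $k\ge1$ be least with $140s_k\le r$. Then $s_k\ge r/140000$, and
$B(u,r)$ contains a ball $B(p,40s_k)$ with $p\in N_k$. Some $w$ in this ball has
$|f(u)-f(w)|\ge s_k/8$.
\end{proof}

Fix such a function $f$, and give $\Gamma$ the second metric
\[
\td(x,x')=\big(d(x,x')^2+(f(x)-f(x'))^2\big)^{1/2},
\qquad d\le\td\le\sqrt2\,d.
\]
Its closed balls are written $\tB$. For $u\in\Gamma$ and $s>0$, the pair $(u,s)$
is \emph{$\varepsilon$-flat} if $s\le D/100$ and there is a function
$\varphi:\tB(u,2s)\to\mathbb R$ with
\[
\td(x,x')-\varepsilon s\le|\varphi(x)-\varphi(x')|\le\td(x,x')
\qquad\text{for all }x,x'\in\tB(u,2s).
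\]

\begin{lemma}\label{lem:flat}
There are absolute constants $\varepsilon,\eta\in(0,1)$ such that, if $(u,s)$
is $\varepsilon$-flat, then:
\begin{enumerate}[(i)]
\item $|f(u)-f(v)|\ge\eta s$ for all $v\in\Gamma$ with
$s/\Theta^2\le d(u,v)\le s$;
\item a subset of $\Gamma\cap B(u,s)$ with pairwise distances greater than
$s/\Theta$ has at most $9\Theta$ points.
\end{enumerate}
\end{lemma}

\begin{proof}
We require $\varepsilon\le1/(2\Theta)$. In (ii), the values of $\varphi$ are
then at least $s/(2\Theta)$ apart and lie in an interval of length $4s$, which
gives the bound.

For (i), take $w$ from Lemma~\ref{lem:osc} with $r=s$. Ordering $u,v,w$ by
$\varphi$ shows that one of their triangle inequalities for $\td$ is tight up
to $2\varepsilon s$. Suppose that (i) fails for a sequence of examples with
$\varepsilon,\eta\to0$. Rescale to $s=1$ and take a subsequence on which the
three distances and the three differences of $f$ converge. In the limit,
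$d(u,v)>0$ and $f(u)=f(v)\ne f(w)$. Moreover, for some ordering $p_1,p_2,p_3$
of the three points, $\td(p_1,p_3)=\td(p_1,p_2)+\td(p_2,p_3)$.

Consider the plane vectors $e_{ij}=(d(p_i,p_j),\,f(p_j)-f(p_i))$ for $i<j$. In
the Euclidean norm,
\[
|e_{12}|+|e_{23}|=|e_{13}|\le|e_{12}+e_{23}|.
\]
Equality must hold, so $e_{13}=e_{12}+e_{23}$ and the three vectors lie on one
ray. The vector of the pair $u,v$ is nonzero and horizontal. So all three are
horizontal, which contradicts $f(u)\ne f(w)$.
\end{proof}

From now on $\varepsilon$ and $\eta$ are fixed, and \emph{flat} means
$\varepsilon$-flat. In the next proof, the distinction between bent arcs and
straight arcs with further points nearby follows Okikiolu~\cite{Oki}.

\begin{lemma}\label{lem:carl}
For each scale $s\le D/100$, let $W_s\subset\Gamma$ be a set with pairwise
distances greater than $s/\Theta$, such that $(u,s)$ is flat for no $u\in W_s$.
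Then $\sum_s s|W_s|\le C\ell$.
\end{lemma}

\begin{proof}
All distances, diameters and lengths in this proof refer to $\td$. For
$A\subset\Gamma$, let $H_\sigma(A)$ be the infimum of $\sum\diam U$ over the
finite covers of $A$ by sets $U$ of diameter at most $\sigma$. This quantity is
additive over sets at mutual distance greater than $\sigma$. It is at least
$\diam A$ when $A$ is connected, as one sees by mapping $A$ onto an interval
with a distance function. Let $L_\sigma$ be the infimum of the lengths of the
inscribed polygons whose vertices cut the curve into arcs of diameter at most
$\sigma$.

For a scale $s$, put $\sigma=\varepsilon s/(1000\Theta)$ and
\[
\Delta_s=H_\sigma(\Gamma)-H_{100s}(\Gamma),\qquad
\Delta'_s=L_\sigma-L_{100s}.
\]
Both $H_\sigma(\Gamma)$ and $L_\sigma$ are nonincreasing in $\sigma$ and lie in
$[0,\sqrt2\,\ell]$. As $100s/\sigma$ is constant, telescoping gives
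\begin{equation}\label{tele}
\sum_s(\Delta_s+\Delta'_s)\le C\ell.
\end{equation}
Suppose that $A_1,\dots,A_q\subset\Gamma$ have diameter at most $50s$ and
mutual distances greater than $\sigma$. In a cover of $\Gamma$ by sets of
diameter at most $\sigma$, we may replace those that meet $A_j$ by their union.
This shows that
\begin{equation}\label{save}
\Delta_s\ge\sum_j\big(H_\sigma(A_j)-\diam A_j-2\sigma\big).
\end{equation}

Fix $s\le D/100$, and let $W'\subset W_s$ be maximal with pairwise distances
greater than $20s$. From each $w\in W_s$, follow the curve until it first
reaches distance $s/(3\Theta)$ from $w$. These arcs are more than $\sigma$
apart. Assign each of them to a point of $W'$ within $20s$ of $w$, and
apply~\eqref{save} to the $|W'|$ unions obtained. We get
\begin{equation}\label{crowd}
\Delta_s\ge\frac{s}{3\Theta}|W_s|-42s|W'|.
\end{equation}

For $u\in W'$, follow the curve from $u$ in both directions until it first
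reaches distance $5s$ from $u$. Call this arc $A_u$, and its ends $a$ and $b$.

\step{Case 1}{there are points $x,x'$, in this order on $A_u$, with}
\[
\td(a,x)+\td(x,x')+\td(x',b)>\td(a,b)+\varepsilon s/10.
\]
A polygon admissible for $L_\sigma$ has vertices within $\sigma$ of
$a,x,x',b$, in this order. Replace its part from the last vertex at or before
$a$ to the first vertex at or after $b$ by a single side. This saves at least
$\varepsilon s/10-8\sigma\ge\varepsilon s/20$. Different points $u$ concern
disjoint parts of the polygon, and the result is admissible for $L_{100s}$. So
this case occurs for at most $20\Delta'_s/(\varepsilon s)$ points.

\step{Case 2}{there are no such points.}
Taking $x=x'=u$ gives $\diam A_u\ge10s-\varepsilon s/10$. The function
$\varphi=\td(a,\cdot)$ preserves distances on $A_u$ up to $\varepsilon s/10$.
If all of $\tB(u,2s)$ were within $\varepsilon s/5$ of $A_u$, then $\varphi$
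would make $(u,s)$ flat. So some $p\in\tB(u,2s)$ is farther than
$\varepsilon s/5$ from $A_u$. The ball $\tB(p,\varepsilon s/6)$ contains an arc
of diameter at least $\varepsilon s/6$, and this arc is more than $\sigma$ from
$A_u$. Hence
\[
H_\sigma(\tB(u,5s))\ge10s+\varepsilon s/15.
\]
Applying~\eqref{save} to these balls, we find that this case occurs for at most
$20\Delta_s/(\varepsilon s)$ points.

\medskip
Thus $s|W'|\le C(\Delta_s+\Delta'_s)$, and \eqref{crowd} and \eqref{tele} give
the result.
\end{proof}

\begin{lemma}\label{lem:share}
Let $Z_1,\dots,Z_q\subset X$ be nonempty compact sets, let
$0<\rho_1\le\dots\le\rho_q$ with $\diam Z_a\le\rho_a$, and let $M\ge1$. Assume
that:
\begin{enumerate}[(i)]
\item $d(Z_a,Z_b)\ge20\rho_a$ whenever $a<b$ and $\rho_b\le2\rho_a$;
\item for every curve $P$ of length $L$, the indices $a$ with $\rho_a\le L$ and
$d(Z_a,P)\le2\rho_a$ satisfy $\sum\rho_a\le ML$.
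\end{enumerate}
Then there are semimetrics $d_b\le d$ on $X$ with $\sum_b d_b\le48M\,d$, such
that
\begin{equation}\label{keep}
d_b(u,v)\ge\tfrac12\min\{d(u,v),\rho_b\}
\end{equation}
whenever $u\in Z_b$ and $d(u,v)\ge\rho_b$. If $d(Z_a,Z_b)\ge20\rho_a$ for all
$a<b$, then~\eqref{keep} holds for all $u\in Z_b$ and $v\in X$.
\end{lemma}

\begin{proof}
Put $\theta=1/(48M)$ and
\[
\chi_a=\min\{1,\max\{0,\,2-d(\cdot,Z_a)/\rho_a\}\},\qquad
\omega_b=\prod_{a<b}(1-\theta\chi_a).
\]
For $1\le b\le q+1$ we have
\begin{equation}\label{budget}
\theta\sum_{a<b}\chi_a\omega_a=1-\omega_b.
\end{equation}
Let $d_b(x,x')$ be the infimum of the arc length integral
$\int_P\chi_b\omega_b$ over the curves $P$ from $x$ to $x'$. Integrating along
a segment gives $d_b\le d$ and $\sum_b d_b\le d/\theta$.

Let $u,v$ be as in the statement, and let $R=\min\{d(u,v),\rho_b\}$. Among the
curves from $u$ to the sphere of radius $R$ around $u$, let $P$ minimize
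$\int_P\omega_b$. A minimizer exists because $\omega_b$ is continuous and
bounded away from zero. Its length $L$ is at least $R$. Since $\chi_b=1$ on
$B(u,R)$, we have $d_b(u,v)\ge\int_P\omega_b$.

Consider $a<b$ with $d(Z_a,P)\le2\rho_a$. Then $\rho_a\le L$, because either
$R=\rho_b$ or $d(u,Z_a)\ge20\rho_a$. We claim that
\begin{equation}\label{once}
\int_P\chi_a\omega_a\le12\rho_a.
\end{equation}
The $2\rho_a$-neighborhood of $Z_a$ lies in a ball $B$ of radius $3\rho_a$. Let
$\psi=\omega_b/\omega_a=\prod_{a\le a'<b}(1-\theta\chi_{a'})$. By (i), for each
$k\ge0$, at most one function $\chi_{a'}$ with
$2^k\rho_a\le\rho_{a'}<2^{k+1}\rho_a$ is nonzero somewhere on $B$. It varies by
at most $6\cdot2^{-k}$ there. So $\ln\psi$ varies by at most $24\theta\le1/2$
on $B$, and $\max_B\psi\le2\min_B\psi$.

Let $P'$ be the part of $P$ between its first and last points in $B$. The
segment joining these points lies in $B$, so the minimality of $P$ gives
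$\int_{P'}\omega_b\le6\rho_a\max_B\psi$. On the other hand,
$\int_{P'}\omega_b\ge(\min_B\psi)\int_P\chi_a\omega_a$. This
proves~\eqref{once}.

By \eqref{budget}, \eqref{once} and (ii), we have
$L-\int_P\omega_b\le12\theta ML=L/4$, and~\eqref{keep} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:l1}]
Fix $N$, and let $G$ be the least number $G\ge1$ such that $Y\le G\Phi$ for all
systems in $X$ with at most $N$ demands. The function $d(u_i,\cdot)$, for a
demand of largest radius, shows that $G\le N$. We prove that each of these
systems satisfies $Y\le C\sqrt G\,\Phi$. This bounds $G$ independently of $N$
and $X$.

Let $h\ge1$ be least with $\Theta^h\ge8G$, and set
\[
t=3h,\qquad\kappa=\eta/200,\qquad Q=A\,9^t,
\]
where $A\ge1$ is an absolute constant chosen in Case~2. Since
$9^3\le\sqrt\Theta$, we have $Q\le CA\sqrt G$.

A \emph{cable} is a closed curve together with a \emph{size} $\rho>0$ that is
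at least the diameter of its image $\Gamma$. It \emph{serves} demand $i$ if
$r_i\le\rho$ and $d(u_i,\Gamma)\le\kappa r_i$. The \emph{cost} of a finite
family of cables, with lengths $\ell_a$ and sizes $\rho_a$, is
\[
\sum_a(\ell_a+100\rho_a)+\frac1Q\sum_{i\text{ not served}}r_i.
\]
The empty family costs $Y/Q$. Choose a family whose cost is at most $Y/Q$ and
within $\tau=\kappa\min_ir_i/2$ of the infimum. Discard the cables that serve
no demand, so that every size is at least $\tau$, and index the others by
nondecreasing size. Note that a cable serves all the demands of any cable that
it contains and whose size is no larger.

We first show that the cables satisfy condition (ii) of Lemma~\ref{lem:share}
with $M=8$. Let $P$ have length $L$, and let $S>0$ be the sum in that
condition. Replace the cables concerned by a single one, which runs along $P$
and back and visits each of them through a doubled segment. The added length is
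at most $2L+4S$, and we may take the size $7L$. The cost cannot decrease by
more than $\tau\le L$. So $2L+4S+700L-100S\ge-L$, and $S\le8L$.

Next, fewer than $100$ cables $b>a$ satisfy $d(\Gamma_a,\Gamma_b)\le20\rho_a$.
Otherwise, merge $100$ of them by doubled segments to one point of $\Gamma_a$.
The added length is at most $4200\rho_a$. As the new size, take the sum of
their two largest sizes plus $42\rho_a$. The total size decreases by at least
$56\rho_a$, and the cost by at least $1400\rho_a>\tau$, which is impossible. We
may therefore color the cables with $100$ colors so that
\begin{equation}\label{apart}
d(\Gamma_a,\Gamma_b)>20\rho_a\qquad\text{for $a<b$ of the same color.}
\end{equation}

Assign each served demand $i$ to one cable that serves it, and choose on this
cable a \emph{foot} $u_i'$ with $d(u_i,u_i')\le\kappa r_i$. Equip each cable
with a function from Lemma~\ref{lem:osc}. The \emph{age} of $i$ is the largest
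$k\ge0$ such that $(u_i',r_i\Theta^j)$ is flat on its cable for all
$1\le j\le k$.

Let $Z$ be any set of feet, on one cable, of demands of radius $r$ and age at
least $k$. Repeated use of Lemma~\ref{lem:flat}(ii) shows that, for $p\in Z$
and $0\le j\le k$,
\begin{equation}\label{cover}
Z\cap B(p,r\Theta^k)\text{ is covered by at most }(9\Theta)^{k-j}
\text{ balls of radius }r\Theta^j\text{ centered in }Z.
\end{equation}
These feet are more than $r$ apart, so in particular
$|Z\cap B(p,r\Theta^k)|\le(9\Theta)^k$.

We now divide the demands into four cases and bound the mass in each. Write
$s_i=r_i\Theta^t$.

\step{Case 1}{demands that are not served.}
Apply Lemma~\ref{lem:share} to the sets $\{u_i\}$ and the numbers
$\kappa r_i/2$. Condition (i) follows from the definition of a system. For
(ii), a curve of length $L$, traversed twice and given the size $2L/\kappa$,
would serve all the demands concerned. Their mass is therefore at most
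$Q(2L+200L/\kappa+\tau)$, and $\tau\le L$ if there is any such demand. So (ii)
holds with $M=102Q$.

The map with coordinates $d_i(u_i,\cdot)$ is $CQ$-Lipschitz into $\ell_1$. It
separates $u_i$ from the support of $\nu_i$ by at least $\kappa r_i/4$. The
mass in this case is thus at most $CQ\Phi$.

\step{Case 2}{demands of age at most $t$.}
Fix an age $k\le t$ and a cable, of length $\ell$, diameter $D$ and size
$\rho$. For each radius $r$, put $s=r\Theta^{k+1}$. Among the feet of the
demands of radius $r$ and age exactly $k$, choose a maximal set $W_s$ with
pairwise distances greater than $s/\Theta$. By~\eqref{cover}, these demands
have mass at most $9^ks|W_s|$. No pair $(u,s)$ with $u\in W_s$ is flat, so the
scales $s\le D/100$ contribute at most $C\ell$ to $\sum_s s|W_s|$ by
Lemma~\ref{lem:carl}.

For the larger scales, $W_s\ne\emptyset$ implies $s\le\Theta\rho$. Also
$|W_s|\le1+\Theta\ell/s$, and $|W_s|\le1$ unless $s<\Theta D$, which holds for
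at most two of these scales. They contribute at most $C(\ell+\rho)$.

Summing over ages and cables, the mass in this case is at most
$C9^t\sum_a(\ell_a+\rho_a)\le C9^tY/Q$. Here $C$ does not depend on $A$, and we
choose $A$ so that this is at most $Y/2$.

\step{Case 3}{demands of age greater than $t$ with $\nu_i(B(u_i,2s_i))\ge1/2$.}
It suffices to treat one color. Lemma~\ref{lem:share} and~\eqref{apart} give
semimetrics $d_a$ for its cables, with $\sum_ad_a\le Cd$, that
satisfy~\eqref{keep} for all $v$. In particular $d/2\le d_a\le d$ on
$\Gamma_a$. Extend the function $f_a$ of this cable to $X$ by the formula
$\min_{p\in\Gamma_a}(f_a(p)+2d_a(p,\cdot))$, and let $g_a=d_a(\cdot,\Gamma_a)$.
For $d_a$, these two functions have Lipschitz constants at most $2$ and $1$. So
$F=(f_a,g_a)_a$ is $C$-Lipschitz from $X$ to $\ell_1$.

Let $i$ be a demand of this case on cable $a$, and let
$r_i\le d(u_i,v)\le2s_i$. Put $R=d(u_i',v)$. Then
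$r_i/2\le R\le3s_i\le\rho_a$, and $R/2\le d_a(u_i',v)\le R$. We claim that
\begin{equation}\label{near}
|f_a(u_i')-f_a(v)|+|g_a(u_i')-g_a(v)|\ge\eta R/16.
\end{equation}
This is clear if $g_a(v)\ge\eta R/16$. Otherwise, take $v'\in\Gamma_a$ with
$d_a(v,v')<\eta R/16$. Then $R/4\le d(u_i',v')\le4R$. So some
$s=r_i\Theta^k$ with $1\le k\le t+1$ satisfies $s/\Theta^2\le d(u_i',v')\le s$.
The pair $(u_i',s)$ is flat, and Lemma~\ref{lem:flat}(i) gives
$|f_a(u_i')-f_a(v')|\ge\eta R/4$. As $|f_a(v)-f_a(v')|\le\eta R/8$, the claim
follows.

Replacing $u_i'$ by $u_i$ in~\eqref{near} loses at most $3\kappa r_i$. Hence
$\|F(u_i)-F(v)\|_1\ge\eta r_i/64$, and the mass in this case is at most
$C\Phi$.

\step{Case 4}{demands of age greater than $t$ with $\nu_i(B(u_i,2s_i))<1/2$.}
Again we treat one color. For each cable and each radius $r$, put
$s=r\Theta^t$. Among the feet of the demands concerned, choose a maximal set of
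\emph{centers} with pairwise distances greater than $2r\Theta^{2h}$. Attach
each demand to a center within this distance of its foot. The demands attached
to a center $p$ form a \emph{bundle}, and each of them satisfies
\begin{equation}\label{tight}
d(u_i,p)\le3r\Theta^{2h}\le\frac{3s}{8G}.
\end{equation}

By~\eqref{cover}, a bundle has at most $(9\Theta)^t$ demands. Also, at most
$(9\Theta)^{h+1}$ centers of the same cable and radius lie within $2s$ of a
given one: use~\eqref{cover} with $k=t+1$ and $j=2h$. We can therefore give the
centers labels in $\{1,\dots,(9\Theta)^{h+1}\}$ so that centers with the same
cable, radius and label are more than $2s$ apart. Centers of the same radius on
different cables are also more than $2s$ apart, by~\eqref{apart}, since both
cables have size at least $s$.

Group the bundles, over all cables and radii, by their label and by the
interval $[m,2m)$, $m$ a power of two, that contains their cardinality. There
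are at most $Ct(9\Theta)^h$ groups. Fix one of them. Replace each of its
bundles by the single demand $(p,s,\nu')$, where $\nu'$ is the average, over
the demands $i$ of the bundle, of $\nu_i$ conditioned on $d(u_i,v)>2s$.
By~\eqref{tight} and the separation of the centers, this is a system with at
most $N$ demands. Its mass $Y'$ and value $\Phi'$ satisfy $\Phi'\ge Y'/G$.

For a 1-Lipschitz map $F$, each bundle satisfies, by~\eqref{tight},
\[
\sum_{i\text{ in the bundle}}\mathbb E_{\nu_i}\|F(u_i)-F(v)\|_1
\ \ge\ \frac m2\Big(\mathbb E_{\nu'}\|F(p)-F(v)\|_1-\frac{3s}{8G}\Big).
\]
(The inequality is trivial if the right side is negative.) Summing and taking
the supremum gives $\Phi\ge mY'/(4G)$. The original demands of the group have
mass at most
\[
2m\Theta^{-t}Y'\le8G\Theta^{-3h}\Phi\le\Theta^{-2h}\Phi.
\]
The mass in this case is thus at most $Ch(9/\Theta)^h\Phi\le C\Phi$.

\medskip
The four cases give $Y\le Y/2+CQ\Phi$, so $Y\le C\sqrt G\,\Phi$, as required.
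\end{proof}

\begin{corollary}\label{cor:l1}
There is an absolute constant $\beta\in(0,1]$ with the following property. For
every semimetric $d$ on $V$ and every $J\subset\{2,\dots,n\}$, some
$\ell_1$-semimetric $d'\le d$ satisfies
\[
\sum_{j\in J}m_j(d')\ge\beta\sum_{j\in J}m_j(d).
\]
\end{corollary}

\begin{proof}
We may assume that $m_j(d)>0$ on $J$. The map $j\mapsto(d_{ij})_{i\in V}$
preserves distances into $\ell_\infty^n$. For $j\in J$, let $r_j$ be the
largest scale not exceeding $m_j(d)/2$. For any distributions $\nu_j$ on
$\{1,\dots,j-1\}$, the demands $(j,r_j,\nu_j)$ form a system of mass at least
$\sum_Jm_j(d)/(2\Theta)$. By Theorem~\ref{th:l1}, for a suitable $\beta$,
\[
\min_{(\nu_j)}\ \max_{d'}\ \sum_{j\in J}\mathbb E_{i\sim\nu_j}d'_{ij}
\ \ge\ \beta\sum_{j\in J}m_j(d),
\]
where $d'$ ranges over the polytope of $\ell_1$-semimetrics bounded by $d$. The
expression is bilinear, so the minimax theorem gives the result.
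\end{proof}

\section{Edge inequalities}\label{sec:edge}

\begin{theorem}\label{th:edge}
There is an absolute constant $C_0$ such that $z^+\le C_0z$ for all
$2\le K\le n$, all weights $c\ge0$ and all numberings of the vertices.
\end{theorem}

\begin{proof}
Let $(x,y)$ attain $z$, and let $d=1-x$. Put $\lambda=4/\beta$ and
$\theta=1/(16\lambda)$. Consider the components of the graph formed by the
pairs with $d_{ij}\le\theta$, and let $q$ be their number. The edges between
components weigh at most $z/\theta$. Merging clusters does not increase a cut,
so $z^+\le z^*\le z/\theta$ if $q\ge K$. Assume that $q<K$.

Call the lowest vertex of each component its \emph{root}. Among the other
vertices, let $I$ contain those with $m_j(d)>8\theta$, and let $J$ contain the
rest. The roots contribute at most $q$ to~\eqref{card}, so
$|I|+\sum_Jm_j(d)\ge K-q$.

\step{Case 1}{$|I|\ge(K-q)/2$.}
Choose $R$ uniformly in $[0,\theta]$. For each $j\in I$, split off from its
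component the two sets
\[
\{v:d_{jv}\le R\}\qquad\text{and}\qquad\{v:R<d_{jv}\le R+\theta\},
\]
where $v$ ranges over that component. Each $j\in I$ is more than $8\theta$ from
its root and from the other vertices of $I$. So these sets are disjoint and
contain no root. They are nonempty, because $j$ is joined to its root by steps
of length at most $\theta$. We obtain $q+2|I|\ge K$ clusters.

An edge $e$ with $d_e\le\theta$ has an end within $2\theta$ of at most one
$j\in I$, so it is cut with probability at most $2d_e/\theta$. The same bound
is trivial for longer edges. Thus $z^+\le z^*\le2z/\theta$.

\step{Case 2}{$\sum_Jm_j(d)\ge(K-q)/2$.}
Let $d'=\sum_S\mu_S\delta_S$ be given by Corollary~\ref{cor:l1}. Draw
independent Poisson variables $N_S$ of mean $\lambda\mu_S$, and give each
vertex $v$ the parity of $\sum_{S\ni v}N_S$. Two vertices $i,j$ receive
different parities with probability
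\[
p_{ij}=\tfrac12\big(1-e^{-2\lambda d'_{ij}}\big)
\le\min\{\tfrac12,\lambda d_{ij}\}.
\]
Start from the partition into components, and move all the vertices whose
parity differs from that of their root to one common new cluster. The result
has at most $q+1\le K$ clusters. Let $x''\in P^{\le}_{n,K}$ be its expected
edge vector, and let $d''=1-x''$.

Inside a component $d''_{ij}=p_{ij}$, and between components $d''_{ij}\ge1/2$.
In both cases $d''_{ij}\le d_{ij}/\theta$. A root never shares a cluster with a
lower vertex, so $m_j(d'')=1$ for the $q-1$ roots $j\ne1$. For $j\in J$ we have
$2\lambda m_j(d')\le1$, and hence
\[
m_j(d'')\ge\tfrac12\big(1-e^{-2\lambda m_j(d')}\big)\ge\tfrac\lambda2\,m_j(d').
\]
It follows that $\sum_{j\ge2}m_j(d'')\ge q-1+\lambda\beta(K-q)/4=K-1$. By
Lemma~\ref{lem:feas}, $z^+\le c\cdot d''\le z/\theta$.
\end{proof}

\section{Numberings independent of the weights}\label{sec:fixed}

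We now show that $z^+$ can be far from $z^*$, even if the numbering is chosen
with full knowledge of a sparse graph that will carry the weights.

Let $H_0$ be a single edge between two terminals $s$ and $t$. The graph
$H_{h+1}$ consists of three parallel \emph{branches} from $s$ to $t$, each made
of two copies of $H_h$ in series. The graph $H_h$ is series-parallel and has
$2+3(6^h-1)/5$ vertices.

\begin{theorem}\label{th:lower}
Let $h\ge2$ and $K\ge2$. Add $K-2$ isolated vertices to $H_h$, and number all
the vertices in any way. Then there are weights in $\{0,1\}$, supported on the
edges of $H_h$, for which $z^*=1$ and $z^+\le2/h$. In particular
$z^*/z^+\ge\frac12\log_6(n-K+2)$.
\end{theorem}

\begin{lemma}\label{lem:path}
For every numbering, the vertices of $H_h$ can be partitioned into connected
sets $B_0,\dots,B_{2^h}$, with $s\in B_0$, $t\in B_{2^h}$ and consecutive sets
adjacent, such that for all $0<p<2^h$:
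\begin{enumerate}[(i)]
\item $\min B_p$ is greater than both $\min B_0$ and $\min B_{2^h}$;
\item if $2^k$ divides $p$ and $0<|p'-p|<2^k$, then $\min B_p<\min B_{p'}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The case $h=0$ is trivial. For $h\ge1$, order the three branches by their
lowest nonterminal vertex. Apply the induction hypothesis to the two copies of
$H_{h-1}$ in the third branch. Concatenate the two sequences, merging the two
sets that contain the common vertex. Then add the nonterminal vertices of the
first branch to $B_0$, and those of the second branch to $B_{2^h}$.

The sets remain connected, since a branch stays connected when one terminal is
deleted. The order of the branches gives (i). Property (ii) for the middle set
follows from (i) in the two copies. For the other sets it is inherited.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Take the sets of Lemma~\ref{lem:path}. Give weight one to a spanning tree of
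each $B_p$ and to one edge between each two consecutive sets. These edges form
a spanning tree of $H_h$, so $z^*=1$.

Let $\gamma=1/(h2^{h-1})$. Form a random partition in which the isolated
vertices are singletons. For each $1\le p\le2^h$, with probability $\gamma$,
split $H_h$ into $B_0\cup\dots\cup B_{p-1}$ and the rest. With the remaining
probability $1-2/h$, leave it whole. The expected edge vector $x$ belongs to
$P^{\le}_{n,K}$. The semimetric $d=1-x$ has $c\cdot d=2/h$ and equals
$\gamma|p-p'|$ between $B_p$ and $B_{p'}$.

For each $0\le k<h$, there are $2^{h-1-k}$ odd multiples $p$ of $2^k$ below
$2^h$. By (ii), the vertex $j=\min B_p$ then has $m_j(d)\ge\gamma2^k$. These
vertices contribute at least $\gamma h2^{h-1}=1$ to~\eqref{greedy}. The lowest
vertices of the $K-1$ connected components, other than vertex $1$, contribute
$K-2$. Lemma~\ref{lem:feas} completes the proof.
\end{proof}

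\begin{remark}
For $K=2$ the same bound $z^+\le2z^*/h$ holds on every connected graph with
$H_h$ as a minor. Choose branch sets that cover all the vertices, and order
them by their lowest vertex. A planar graph on $N$ vertices is a minor of a
square grid of side $O(N)$~\cite{RST}. So every numbering of the $n$-vertex
square grid also admits weights with $z^*/z^+=\Omega(\log n)$.
\end{remark}

For the matching upper bound we use the strong components of Bencz\'ur and
Karger~\cite{BK}, and successive splitting as in Saran and Vazirani~\cite{SV}.
For $i\in\mathbb Z$, let $\mathcal P_i$ be the partition of $V$ into the maximal
sets whose induced subgraph has no cut of weight less than $2^i$. Each
$\mathcal P_{i+1}$ refines $\mathcal P_i$. For an edge $e$ of positive weight,
let $i(e)$ be the largest $i$ such that $e$ lies inside a class of
$\mathcal P_i$. Put $c^{(i)}_e=2^{i-i(e)}c_e$ if $i\le i(e)$, and
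$c^{(i)}_e=0$ in all other cases. Thus $\sum_ic^{(i)}\le2c$.

For $j\ge2$, let $w_j=2^i$ for the largest $i$ such that $j$ is not the lowest
vertex of its class in $\mathcal P_i$. Let $w_j=0$ if there is no such $i$.

\begin{lemma}\label{lem:levels}
\begin{enumerate}[(i)]
\item In each class of $\mathcal P_i$, every cut has $c^{(i)}$-weight at least
$2^i$.
\item Every feasible point $(x,y)$ satisfies $z^*\le2\sum_{j\ge2}w_jy_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Given a cut of $U\in\mathcal P_i$, take the largest $i'\ge i$ such that it
splits a class $U'\subset U$ of $\mathcal P_{i'}$. The cut edges of positive
weight inside $U'$ have $i(e)=i'$, and their $c$-weight is at least $2^{i'}$.

(ii) Split $V$ into the connected components of the support of $c$, at no cost.
A union of several classes of $\mathcal P_{i+1}$ has a cut of weight less than
$2^{i+1}$, and this cut splits none of them. So we can pass from $\mathcal P_i$
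to $\mathcal P_{i+1}$ by such splits. Their number,
$|\mathcal P_{i+1}|-|\mathcal P_i|$, is the number of $j$ with $w_j=2^i$.
Stopping at $K$ clusters shows that $z^*$ is at most twice the sum of the $K-1$
smallest $w_j$. This sum is at most $\sum_{j\ge2}w_jy_j$, since $0\le y_j\le1$
and $\sum_{j\ge2}y_j=K-1$.
\end{proof}

\begin{theorem}\label{th:upper}
For all $2\le K\le n$, all weights $c\ge0$ and all numberings,
$z^*\le16(\ln n)\,z$.
\end{theorem}

\begin{proof}
Let $(x,y)$ attain $z$. For $U\subset V$, let $\mst(U)$ be the length of a
minimum spanning tree of $U$ for $d=1-x$, and let $U^-=U\setminus\{\min U\}$.
Suppose that the $k$th largest value of $y$ on $U^-$ is $b$. By~\eqref{up}, $U$
contains $k+1$ vertices at pairwise distance at least $b$. A tour through them
gives $(k+1)b\le2\mst(U)$. Summing over $k$, as in~\cite{IW}, we get
\begin{equation}\label{harm}
y(U^-)\le2(\ln n)\mst(U).
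\end{equation}
By the theorem of Tutte and Nash-Williams, a graph whose cuts all weigh at
least $\lambda$ has a fractional packing of spanning trees of value
$\lambda/2$; see~\cite{CQX}. So Lemma~\ref{lem:levels}(i) gives
$2^i\sum_{U\in\mathcal P_i}\mst(U)\le2\,c^{(i)}\cdot d$. Therefore
\[
z^*\le2\sum_{j\ge2}w_jy_j\le2\sum_i2^i\sum_{U\in\mathcal P_i}y(U^-)
\le8(\ln n)\sum_ic^{(i)}\cdot d\le16(\ln n)\,z.\qedhere
\]
\end{proof}

\begin{remark}
Theorems~\ref{th:edge} and~\ref{th:lower} do not extend to inequalities with
representative variables. The strengthened triangle inequalities of~\cite{AKP}
read $y_j\le d_{aj}+d_{jb}-d_{ab}$, for $a<b<j$ and $j>3$. Take a tour of $U$
of length at most $2\mst(U)$, and delete the vertices of $U^-$ from highest to
lowest. If these inequalities hold, deleting $j\ne3$ shortens the tour by at
least $y_j$. Also $y_3\le\mst(U)$ if $3\in U^-$. So~\eqref{harm} improves to
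$y(U^-)\le3\mst(U)$, and the gap becomes at most $24$. On the instances of
Theorem~\ref{th:lower}, this one family thus gives a bound at least $h/48$
times $z^+$.
\end{remark}

\section{Numberings computed from the weights}\label{sec:best}

Consider a graph with weights $c\ge0$ whose cuts $\delta(S)$ all weigh at least
$\lambda>0$. We call a spanning tree $T$ \emph{$\alpha$-thin} if
\[
\lambda\,|T\cap\delta(S)|\le\alpha\,c(\delta(S))\qquad\text{for all }S.
\]
The strong thin tree theorem of the preprint~\cite{OAI} states that an
$\alpha$-thin tree exists, with $\alpha$ an absolute constant, and can be found
in polynomial time. It is stated for multigraphs with multiplicities encoded in
binary, which amounts to rational weights. Earlier, Anari and Oveis
Gharan~\cite{AO} proved existence with $\alpha=(\log\log n)^{O(1)}$.

A thin tree controls only $\ell_1$-semimetrics, so by itself it gives
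information on $z^+$. Theorem~\ref{th:edge} transfers this information to $z$.

\begin{theorem}\label{th:best}
Assume that $\alpha$-thin trees exist in all connected graphs with rational
weights on at most $n$ vertices. Then, for all rational weights $c\ge0$ on $n$
vertices, there is a numbering such that
\[
z^*\le4\alpha C_0\,z\qquad\text{for all }2\le K\le n.
\]
In particular, by the theorem of~\cite{OAI}, one can compute in polynomial time
a numbering for which the gap is at most an absolute constant for all $K$.
\end{theorem}

\begin{proof}
The partitions $\mathcal P_i$ do not depend on the numbering. For each of the
at most $n-1$ indices with $\mathcal P_i\ne\mathcal P_{i+1}$, take an
$\alpha$-thin tree in each class of $\mathcal P_i$, for the weights $c^{(i)}$
and $\lambda=2^i$. This is allowed by Lemma~\ref{lem:levels}(i). The union
$F_i$ of these trees satisfies
$2^i|F_i\cap\delta(S)|\le\alpha\,c^{(i)}(\delta(S))$ for all $S\subset V$.

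Go through these forests by decreasing $i$, and keep each edge that closes no
cycle. Give weight $2^i$ to an edge kept from $F_i$, and complete the result to
a spanning tree $T$ with edges of weight zero. The classes of $\mathcal P_i$
are the components formed by the edges of $T$ of weight at least $2^i$. Root
$T$, and number the vertices so that each $j\ge2$ comes after its parent
$p(j)$. Then $j$ is lowest in its class exactly when $p(j)$ is outside that
class. So the edge between $j$ and $p(j)$ has weight $w_j$.

Summing the thinness inequalities gives, for every cut semimetric $d$,
\[
\sum_{j\ge2}w_j\,d_{j,p(j)}\le2\alpha\,c\cdot d.
\]
By linearity this holds for every $\ell_1$-semimetric. Apply it to $d=1-x$,
where $(x,y)$ attains $z^+$. Since $y_j\le d_{j,p(j)}$,
Lemma~\ref{lem:levels}(ii) gives $z^*\le4\alpha z^+$, and Theorem~\ref{th:edge}
gives the bound. The construction uses only polynomially many minimum cut and
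thin tree computations.
\end{proof}

\begin{remark}
No choice of numbering can guarantee a gap below $1+\sqrt2$. Take $K=2$ and
unit weights on the complete graph, so that all numberings are equivalent and
$z^*=n-1$. For $2\le a\le n$ and $n\ge4$, put $\gamma=1/(n+a-2)$. Let
$d_{ij}=2\gamma$ if $i,j\le a$, and $d_{ij}=\gamma$ otherwise. With $y_1=1$ and
$y_j=m_j(d)$, this is a feasible point of cost
$\gamma\big(\binom n2+\binom a2\big)$. If $n\to\infty$ and $a/n\to\sqrt2-1$,
the ratio of $z^*$ to this cost tends to $1+\sqrt2$.
\end{remark}

\bigskip
\noindent\textbf{Conclusion}
\medskip

For minimum $K$-cut with nonnegative weights, even a complete description of
$P^{\le}_{n,K}$ improves the relaxation with representative variables by at
most a constant factor. The gap that remains has order $\log n$ in the worst
case, already on series-parallel graphs and grids, for any numbering fixed
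before the weights. It becomes bounded with the strengthened triangle
inequalities or, given the strong thin tree theorem, with a numbering computed
from the weights.

The best value of $C_0$ remains open. It would also be useful to have a simple
numbering rule with bounded gap that does not require thin trees.

\end{document}
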